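\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\D}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\e}{\epsilon}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\gap}{\epsilon_{\rm sad}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Gradient-Free Saddle Point Optimization under Adversarial Noise:\\ A Short Proof by Symmetry}
\author{Claude}
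\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Dvinskikh, Tominin, Tominin and Gasnikov on two-point mirror descent for non-smooth stochastic saddle point problems with bounded or Lipschitz adversarial noise. The usual analysis smooths the objective, identifies the gradient of the smoothed function by Stokes' formula, and controls the variance by concentration of measure or a Poincar\'e inequality. We use two symmetries of the sphere instead. A reflection writes the mean of the estimator as an average of secant slopes of the objective itself, to which convexity applies directly. A rotation through a half-turn, in the manner of Maurey and Pisier, bounds the second moment. The proof covers non-Euclidean proximal setups, has explicit constants, and admits Lipschitz noise $\sqrt d$ times larger than the original statement does.
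\end{abstract}

\section{Introduction}

The subject of this paper is the stochastic saddle point problem
\begin{equation}\label{eq:problem}
\min_{x\in\X}\max_{y\in\Y} f(x,y),\qquad f(x,y)\triangleq\E_\xi f(x,y,\xi).
\end{equation}
The sets $\X\subset\R^{d_x}$ and $\Y\subset\R^{d_y}$ are convex and compact, and $d\triangleq d_x+d_y\ge2$. The objective is convex-concave and Lipschitz, but need not be differentiable. It is accessible only through sampled values, to which an adversary adds an error.

The main result of \citet[Theorem 1]{dttg} is that mirror descent with two such values per step reaches an expected duality gap $\e$ in $\cO(d/\e^2)$ steps, even if the error has size of order $\e^2/\sqrt d$ or Lipschitz constant of order $\e/\sqrt d$. We prove this result, for the same algorithm, by elementary means.

\paragraph{Related Work.}
An analysis of this method has to bound the mean and the second moment of the gradient estimator. The closest earlier argument is that of \citet{shamir}, on which \citet{dttg} build. For the mean, it introduces a smoothed objective, checks that this function is convex and close to $f$, and computes its gradient by the Stokes formula of \citet{fkm}. For the second moment, it centers the function values, invokes concentration of measure on the sphere, and integrates the tail bound.

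In the Euclidean setup, concentration can be exchanged for the spherical Poincar\'e inequality \citep[see, e.g.,][]{acpt24}. That inequality does not directly control the random weight $\|\be\|_q^2$ which appears in other setups. \citet{acpt22} treat general setups by changing the estimator and proving a weighted Poincar\'e inequality on the $\ell_1$-sphere. Smoothing remains the basis of the non-smooth analysis in the survey of \citet{survey} and in the recent work of \citet{dorn}. Table~\ref{tab} compares the ingredients.

\begin{table}[h]
\centering\small
\caption{Ingredients of the Proofs}\label{tab}
\begin{tabular}{llll}
\toprule
\textsc{Paper}&\textsc{Problem}&\textsc{Mean}&\textsc{Second Moment}\\
\midrule
\citet{shamir}&convex&smoothing, Stokes&concentration of measure\\
\citet{dttg}&saddle point&smoothing, Stokes&concentration of measure\\
\citet{acpt22}&convex&smoothing, Stokes&weighted Poincar\'e inequality\\
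\textsc{This work}&saddle point&one reflection&one rotation\\
\bottomrule
\end{tabular}
\end{table}

Several of our ideas are borrowed. The rotation is a spherical form of the Maurey--Pisier argument \citep{pisier}; see \citet{bv} for its extensions to rotation-invariant measures. The auxiliary sequence that handles the maximum inside the expectation is due to \citet{njls}. The one-line estimate of the bias caused by bounded noise is that of \citet{dttg}. Our reflection pairs the endpoints of parallel chords, as the textbook proof of the divergence theorem does. The difference is that we stop at the secant and never pass to a gradient. We have not seen this shortcut in the zeroth-order literature.

\paragraph{Contribution.}
\begin{itemize}
\item We replace the smoothed objective, and the lemmas about it, by a single reflection identity. The same identity handles Lipschitz noise.
\item We bound the second moment in every proximal setup by integrating along a half-circle between the two query points. No concentration or functional inequality is imported.
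\item As a by-product, the admissible Lipschitz constant of the noise rises from order $\e/\sqrt d$ to the optimal order $\e$.
\end{itemize}

\paragraph{Paper Organization.}
Section~\ref{sec:main} contains the theorem and its complete proof. Section~\ref{sec:upper} shows that the level of Lipschitz noise cannot be improved. The appendix justifies two side comments and is not used in the proof.

\section{Zeroth-order algorithm}\label{sec:main}

\subsection{Notation and assumptions}

Write $z=(x,y)$, $\Z\triangleq\X\times\Y$ and $J(x,y)\triangleq(x,-y)$. Fix $p,q\in[1,\infty]$ with $1/p+1/q=1$. Let $\omega$ be a continuously differentiable prox-function on $\Z$, so that
\[
V_z(u)\triangleq\omega(u)-\omega(z)-\la\nabla\omega(z),u-z\ra\ge\tfrac12\|u-z\|_p^2\qquad(z,u\in\Z).
\]
Put $\Prox_z(h)\triangleq\arg\min_{u\in\Z}\{V_z(u)+\la h,u\ra\}$. The $\omega$-diameter and the Euclidean diameter of $\Z$, which we take to be positive, are
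\[
\D\triangleq\max_{z,u\in\Z}\sqrt{2V_z(u)},\qquad \D_2\triangleq\max_{z,u\in\Z}\|z-u\|_2 .
\]
Throughout, $\be$ is uniform on the Euclidean unit sphere of $\R^d$, and $a_q^2\triangleq\sqrt{\E\|\be\|_q^4}$. We need two moments of a vector $\theta$ uniform on the unit sphere of $\R^n$:
\begin{equation}\label{eq:moments}
\E\la\theta,r\ra^2=\frac{\|r\|_2^2}{n},\qquad \E\la\theta,r\ra^4=\frac{3\|r\|_2^4}{n(n+2)}.
\end{equation}
Both follow by writing a standard Gaussian vector as $R\theta$, with $R$ independent of $\theta$, $\E R^2=n$ and $\E R^4=n(n+2)$.

The method has a parameter $\tau>0$ and queries points of $\Z_\tau\triangleq\{z+w:z\in\Z,\ \|w\|_2\le\tau\}$. As is implicit in \citet{dttg}, all functions are measurable and all hypotheses, including convexity-concavity of $f$, hold on $\Z_\tau$. The samples $f(\cdot,\xi)$ need not be convex-concave. Lipschitz constants always refer to the $\ell_2$-norm.

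\begin{assumption}[Lipschitz objective]\label{as:f}
Each $f(\cdot,\xi)$ is $M_2(\xi)$-Lipschitz, and $\E M_2(\xi)^2\le M_2^2$ for some $M_2>0$. In particular, $f$ is $M_2$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded noise]\label{as:bounded}
The noise $\delta:\Z_\tau\to\R$ satisfies $|\delta|\le\Delta$.
\end{assumption}

\begin{assumption}[Lipschitz noise]\label{as:lip}
The noise $\delta:\Z_\tau\to\R$ is $M_{2,\delta}$-Lipschitz.
\end{assumption}

Only one of the last two assumptions is imposed. We treat both cases at once by setting
\[
\eta\triangleq\sqrt d\,\Delta/\tau\ \text{ under Assumption \ref{as:bounded}},\qquad
\eta\triangleq M_{2,\delta}\ \text{ under Assumption \ref{as:lip}}.
\]

\subsection{Black-box oracle and gradient approximation}

The oracle returns $\varphi(z,\xi)\triangleq f(z,\xi)+\delta(z)$. For $F:\Z_\tau\to\R$ and $z\in\Z$, define
\[
G_F(z,\be)\triangleq\frac d{2\tau}\bigl(F(z+\tau\be)-F(z-\tau\be)\bigr)\be .
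\]
The algorithm uses the estimator
\begin{equation}\label{eq:g}
g(z,\xi,\be)\triangleq JG_{\varphi(\cdot,\xi)}(z,\be)=JG_{f(\cdot,\xi)}(z,\be)+JG_\delta(z,\be),
\end{equation}
with $\xi$ and $\be$ independent. When $z$ is fixed, we write simply $G_F$.

\subsection{Reflection and rotation}

The first lemma says that $\E G_F$ satisfies the subgradient inequality for $F$ itself, up to $2\tau L$.

\begin{lemma}[Reflection]\label{lm:reflection}
Let $z\in\Z$ and $r\in\R^d$.
\begin{enumerate}
\item[(a)] If $z+r\in\Z$, and $F$ is $L$-Lipschitz and convex on all segments of $\Z_\tau$ parallel to $r$, then
\[
\E\la G_F,r\ra\le F(z+r)-F(z)+2\tau L .
\]
\item[(b)] The noise satisfies $|\E\la G_\delta,r\ra|\le\eta\|r\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $r\ne0$, and put $w=z+\tau\be$ and $s=2\tau\la\be,r\ra/\|r\|_2^2$. Negating $\be$ sends $w$ to $z-\tau\be$. Reflecting $\be$ in the hyperplane $r^\perp$ sends $w$ to $w-sr$. Both maps preserve the law of $\be$ and change the sign of $\la\be,r\ra$. Hence, for any bounded $F$, we may replace the antipodal point by the reflected one:
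\[
\E\la G_F,r\ra=\frac d{2\tau}\,\E\bigl[(F(w)-F(w-sr))\la\be,r\ra\bigr].
\]
The integrand is invariant under the reflection, so we may restrict to $s>0$ and double. This gives
\begin{equation}\label{eq:secant}
\E\la G_F,r\ra=\E\left[\rho\,\frac{F(w)-F(w-sr)}{s}\right],\qquad
\rho\triangleq\frac{2d\,\la\be,r\ra^2}{\|r\|_2^2}\,\mathbf 1_{\{s>0\}} .
\end{equation}
By \eqref{eq:moments}, $\E\rho=1$. Thus \eqref{eq:secant} is an average of secant slopes in the direction $r$.

(a) For $s>0$, the points $w-sr$, $w$, $w+r$ of $\Z_\tau$ lie on a line in this order. Secant slopes of a convex function are nondecreasing, so
\[
\frac{F(w)-F(w-sr)}{s}\le F(w+r)-F(w)\le F(z+r)-F(z)+2\tau L .
\]

(b) Under Assumption~\ref{as:lip}, every slope of $F=\delta$ in \eqref{eq:secant} is at most $M_{2,\delta}\|r\|_2$ in absolute value. Under Assumption~\ref{as:bounded}, $|\la G_\delta,r\ra|\le(d\Delta/\tau)|\la\be,r\ra|$, and $\E|\la\be,r\ra|\le\|r\|_2/\sqrt d$ by \eqref{eq:moments}.
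\end{proof}

For the second moment, we join the two query points by a random half-circle. Its velocity at each point is a uniform tangent direction, whose product with the gradient is only of order $L/\sqrt d$.

\begin{lemma}[Rotation]\label{lm:rotation}
Let $z\in\Z$. If $F$ is $L$-Lipschitz, then $\E\|G_F\|_q^2\le9da_q^2L^2$. The noise satisfies $\E\|G_\delta\|_q^2\le9da_q^2\eta^2$.
\end{lemma}

\begin{proof}
We may take $F$ smooth, since on the ball of radius $\tau$ about $z$ it is a uniform limit of smooth $L$-Lipschitz functions (compose with the projection onto the ball and mollify). Let $\be,\bv$ be the first two columns of a uniformly random orthogonal matrix, and put $\be_t=\be\cos t+\bv\sin t$. Then
\[
F(z-\tau\be)-F(z+\tau\be)=\tau\int_0^\pi\la\nabla F(z+\tau\be_t),\dot\be_t\ra\,dt .
\]
For each $t$, the pair $(\be_t,\dot\be_t)$ has the law of $(\be,\bv)$, because it arises from multiplying the matrix on the right by a fixed rotation. Given $\be$, the vector $\bv$ is uniform on the unit sphere of $\be^\perp$. Jensen's inequality and \eqref{eq:moments} with $n=d-1$ therefore give
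\[
\E\bigl(F(z+\tau\be)-F(z-\tau\be)\bigr)^4\le(\pi\tau)^4\,\E\la\nabla F(z+\tau\be),\bv\ra^4
\le\frac{3(\pi\tau L)^4}{d^2-1}\le\frac{4(\pi\tau L)^4}{d^2}.
\]
By the Cauchy--Schwarz inequality,
\[
\E\|G_F\|_q^2\le\frac{d^2}{4\tau^2}\cdot\frac{2(\pi\tau L)^2}{d}\cdot a_q^2\le9da_q^2L^2 .
\]
This also covers Lipschitz noise. For bounded noise, $\|G_\delta\|_q\le\sqrt d\,\eta\|\be\|_q$ pointwise.
\end{proof}

\subsection{Algorithm and its convergence rate}

Algorithm~\ref{alg} is the method of \citet{dttg}.

\begin{algorithm}[h]
\caption{Two-point stochastic mirror descent}\label{alg}
\begin{algorithmic}[1]
\REQUIRE number of steps $N$, radius $\tau$, constant $M\ge3a_q\sqrt d\,(M_2+\eta)$
\STATE $z^1\leftarrow\arg\min_{z\in\Z}\omega(z)$ and $\gamma\leftarrow(\D/M)\sqrt{2/N}$
\FOR{$k=1,\dots,N$}
\STATE Draw fresh independent $\xi^k,\be^k$ and set $g^k\leftarrow g(z^k,\xi^k,\be^k)$
\STATE $z^{k+1}\leftarrow\Prox_{z^k}(\gamma g^k)$
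\ENDFOR
\ENSURE $\hat z^N\leftarrow\frac1N\sum_{k=1}^Nz^k$
\end{algorithmic}
\end{algorithm}

The duality gap of $\hat z=(\hat x,\hat y)\in\Z$ is $\gap(\hat z)\triangleq\max_{y\in\Y}f(\hat x,y)-\min_{x\in\X}f(x,\hat y)$.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:f} and either Assumption~\ref{as:bounded} or Assumption~\ref{as:lip}, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:rate}
\E\,\gap(\hat z^N)\le3M\D\sqrt{2/N}+\eta\D_2+4\tau M_2 .
\end{equation}
In particular, let $\e>0$, take $M=3a_q\sqrt d\,(M_2+\eta)$, and suppose that either
\begin{enumerate}
\item Assumption~\ref{as:bounded} holds with $\Delta\le\dfrac{\e^2}{64\,\D_2M_2\sqrt d}$, and $\tau=\dfrac{\e}{16M_2}$; or
\item Assumption~\ref{as:lip} holds with $M_{2,\delta}\le\dfrac{\e}{4\D_2}$, and $0<\tau\le\dfrac{\e}{16M_2}$.
\end{enumerate}
Then $\E\,\gap(\hat z^N)\le\e$ whenever
\[
N\ge1013\,dM_2^2\D^2a_q^2/\e^2 .
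\]
\end{theorem}

\begin{example}[$\ell_2$- and $\ell_1$-norms]\label{ex}
For $p=2$ we have $a_2=1$, so $\cO(dM_2^2\D^2/\e^2)$ steps suffice. For $1\le p\le2$ we have $a_q^2=\cO(\min\{q,\log d\}\,d^{2/q-1})$; see Appendix~\ref{app:aq}. For $p=1$ this gives $\cO(M_2^2\D^2\log d/\e^2)$ steps.
\end{example}

\begin{remark}[Comparison with the original statement]
Our $M$ has the order prescribed by \citet{dttg} in both noise models. Their proof uses $\D_2\le\D$, which holds for all $p\in[1,2]$. Under this inequality, Theorem~\ref{th:main} contains their Theorem~1, whose noise conditions are $\Delta=\cO(\e^2/(\D M_2\sqrt d))$ and $M_{2,\delta}=\cO(\e/(\D\sqrt d))$. For $p>2$ their Lipschitz case still follows, since $\D_2\le\sqrt d\,\D$. In the bounded case with $p>2$, one cannot in general replace $\D_2$ by $\D$ (Appendix~\ref{app:p}).
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:main}]
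\textbf{Step 1} (the estimator). Fix $z=(x,y)$ and $u=(x',y')$ in $\Z$, and let $\bar g(z)\triangleq\E g(z,\xi,\be)=J\,\E G_f+J\,\E G_\delta$. Then
\[
\la\bar g(z),u-z\ra=\E\la G_f,(x'-x,0)\ra+\E\la G_{-f},(0,y'-y)\ra+\E\la G_\delta,J(u-z)\ra .
\]
Apply Lemma~\ref{lm:reflection}(a) to the first two terms and Lemma~\ref{lm:reflection}(b) to the third. The values $f(z)$ cancel, leaving
\begin{equation}\label{eq:mean}
f(x,y')-f(x',y)\le\la\bar g(z),z-u\ra+\eta\D_2+4\tau M_2 .
\end{equation}
Next, apply Lemma~\ref{lm:rotation} for each fixed $\xi$ and use the triangle inequality in $L^2$ in \eqref{eq:g}. This gives
\begin{equation}\label{eq:second}
\E\|g(z,\xi,\be)\|_q^2\le9da_q^2(M_2+\eta)^2\le M^2 .
\end{equation}

\textbf{Step 2} (mirror descent). We recall the standard estimate. Let $w^1\in\Z$ and $w^{k+1}=\Prox_{w^k}(\gamma h^k)$ for arbitrary vectors $h^k$. The optimality condition for $w^{k+1}$ reads
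\[
\gamma\la h^k,w^{k+1}-u\ra\le V_{w^k}(u)-V_{w^{k+1}}(u)-V_{w^k}(w^{k+1})\qquad(u\in\Z).
\]
Add $\gamma\la h^k,w^k-w^{k+1}\ra\le\frac{\gamma^2}2\|h^k\|_q^2+V_{w^k}(w^{k+1})$ and sum over $k$ to get
\begin{equation}\label{eq:md}
\sum_{k=1}^N\la h^k,w^k-u\ra\le\frac{\D^2}{2\gamma}+\frac\gamma2\sum_{k=1}^N\|h^k\|_q^2\qquad(u\in\Z).
\end{equation}

\textbf{Step 3} (the duality gap). Averaging \eqref{eq:mean} over $z=z^1,\dots,z^N$ and using convexity-concavity, we find
\begin{equation}\label{eq:gap}
\gap(\hat z^N)\le\max_{u\in\Z}\frac1N\sum_{k=1}^N\la\bar g(z^k),z^k-u\ra+\eta\D_2+4\tau M_2 .
\end{equation}
The maximizer depends on the whole trajectory, so taking expectations at a fixed $u$, as in \citet{dttg}, is not sufficient. Following \citet{njls}, put $\zeta^k=\bar g(z^k)-g^k$, $w^1=z^1$ and $w^{k+1}=\Prox_{w^k}(\gamma\zeta^k)$. Then
\[
\la\bar g(z^k),z^k-u\ra=\la g^k,z^k-u\ra+\la\zeta^k,w^k-u\ra+\la\zeta^k,z^k-w^k\ra .
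\]
The sums of the first two terms are bounded by \eqref{eq:md}, uniformly in $u$. The third term does not involve $u$. It has mean zero, since $z^k$ and $w^k$ are determined before step $k$. By \eqref{eq:second}, $\E\|g^k\|_q^2\le M^2$ and $\E\|\zeta^k\|_q^2\le4M^2$. The expected maximum in \eqref{eq:gap} is therefore at most
\[
\frac{\D^2}{\gamma N}+\frac{5\gamma M^2}{2}=3M\D\sqrt{2/N},
\]
which proves \eqref{eq:rate}.

For the last claim we may assume $\e<M_2\D_2$, because every point of $\Z$ has gap at most $M_2\D_2$. In both cases $4\tau M_2\le\e/4$ and $\eta\D_2\le\e/4$. Hence $\eta\le M_2/4$ and $M\le\frac{15}4a_q\sqrt d\,M_2$. The stated $N$ is then at least $72M^2\D^2/\e^2$, so the first term of \eqref{eq:rate} is at most $\e/2$.
\end{proof}

\section{Upper bound in the case of Lipschitz noise}\label{sec:upper}

\citet[Section 5]{dttg} conjectured that polynomially many oracle calls cannot cope with $M_{2,\delta}\gg\e/(\D_2\sqrt d)$, even in convex minimization. Theorem~\ref{th:main}, with $\Y$ a single point, shows that their own algorithm does. Lipschitz noise was studied further by \citet{lg}. For highly smooth convex minimization, \citet{loginov} have already obtained a dimension-free level of order $\e$ and shown it to be optimal. The usual indistinguishability argument gives optimality in the present setting too.

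\begin{proposition}
For every algorithm with output $\hat z\in\Z$ and any number of oracle calls, there is a problem satisfying Assumptions~\ref{as:f} and~\ref{as:lip} on which $\E\,\gap(\hat z)\ge\frac12\min\{M_2,M_{2,\delta}\}\,\D_2$.
\end{proposition}

\begin{proof}
Let $\lambda=\min\{M_2,M_{2,\delta}\}$, and let $r$ be a unit vector along a Euclidean diameter of $\Z$. Take $f_\pm(z)=\pm\lambda\la Jr,z\ra$ and $\delta_\pm=-f_\pm$. Both oracles vanish identically, so $\hat z$ has the same law in the two problems. Its two gaps are $\lambda\max_{u\in\Z}\la\pm r,\hat z-u\ra$, and they sum to $\lambda\D_2$.
\end{proof}

For $\e<M_2\D_2/2$, the largest admissible Lipschitz constant thus lies between $\e/(4\D_2)$ and $2\e/\D_2$.

\section*{Conclusion}

The guarantee for two-point mirror descent under adversarial noise follows from the mirror descent inequality and two symmetries of the sphere. A reflection reduces the mean of the estimator to convexity on a line. A rotation reduces its second moment to the fourth moment of one coordinate. Neither a smoothed objective nor a concentration theorem is needed.

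\appendix

\section{The size of $a_q$}\label{app:aq}

The bound in Example~\ref{ex} is known \citep{shamir,gvg}; here is a derivation. For $s\ge2$, a standard normal variable has $L^s$-norm at most $\sqrt s$, and the radius $R$ of a standard Gaussian vector in $\R^d$ has $L^s$-norm at least $\sqrt d$. The factorization $R\be$ thus gives
\begin{equation}\label{eq:smoment}
\bigl(\E|\la\be,r\ra|^s\bigr)^{1/s}\le\sqrt{s/d}\,\|r\|_2 .
\end{equation}
For $4\le q<\infty$, it follows that $a_q\le(\E\|\be\|_q^q)^{1/q}\le\sqrt q\,d^{1/q-1/2}$. For $2\le q\le4$, H\"older's inequality gives $a_q\le d^{1/q-1/4}a_4\le2d^{1/q-1/2}$. For $q\ge s\triangleq\max\{4,\log d\}$, we have $a_q\le a_s=\cO(\sqrt{(\log d)/d})$.

\section{Bounded noise when $p>2$}\label{app:p}

We show that the condition on $\Delta$ in Theorem~\ref{th:main} cannot be stated with $\D$ for any fixed $p>2$. Let $b=(d-1)^{-1/2}(1,\dots,1)\in\R^{d-1}$, and take
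\[
\X=\{tb:|t|\le1\},\quad \Y=\{0\},\quad f(z)=\la b,x\ra,\quad \omega(z)=\tfrac12\|b\|_p^2\la b,x\ra^2 .
\]
Then $M_2=1$, $z^1=0$ and $\D=2(d-1)^{1/p-1/2}$. Fix $\e=1/2$, $\tau>0$ and any $c>0$. Let $\Delta=c/(\D\sqrt d)$, and let $-\delta$ be the truncation of $f$ to $[-\Delta,\Delta]$.

While the iterate is at $0$, both oracle answers vanish unless $\tau|\la\be,(b,0)\ra|>\Delta$. By \eqref{eq:smoment} and Markov's inequality, this event has probability at most $(\tau\sqrt s\,\D/c)^s$ for every $s\ge2$. Its probability therefore decays faster than any power of $d$. After polynomially many steps, the output is still $0$ with probability tending to one as $d\to\infty$, and $\gap(0)=1>\e$.

\end{document}
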